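\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}[2]{\mathcal{C}(#1\rightarrow #2)}
\DeclareMathOperator{\odd}{odd}

\title{Stretching Fairness: Weak Oracles, Graded Metrics, and Odd Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{weak fairness oracle} accepts every fair classifier, rejects every classifier that is far from fair, and answers arbitrarily in between. Such oracles are known to reveal coarse similarity metrics, whose distances are all $0$ or $1$. We ask what they reveal when the truth is a graded metric on $n$ individuals, and the oracle may overlook violations on a $\delta$ fraction of the pairs.

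We show that the metric can be extracted, on almost all pairs, up to the factor
\[
\frac{\ln n}{\ln(1/\delta)\pm O(1)}\quad\text{rounded up to an odd integer,}
\]
and no better. The optimal factor jumps from $k$ to $k+2$ at $\delta=\Theta(n^{-1/k})$, for every odd $k$. No assumption is made on the metric, and the lower bound is unconditional. The main tool is a new bound on how many pairs of a dense graph a single Lipschitz function can separate.

For an oracle that may overlook $s$ individuals, the metric is determined within a factor of $3$ outside $O(s^2)$ individuals, whatever the size of the population. The factor $3$ is optimal, and at any fixed, sufficiently fine precision the number of exceptions has the order of the Ramsey number $R(3,s)$.
\end{abstract}

\section{Introduction}

Individual fairness requires that the acceptance probabilities of two people differ by no more than their distance in a task-specific metric~\cite{DHPRZ}. The metric is seldom written down. Dwork, Ilvento, Rothblum and Sur~\cite{DIRS} proposed to obtain it from an expert who can only say whether a classifier is fair. They model an imperfect expert as a \emph{weak oracle}, which must accept fair classifiers and reject grossly unfair ones. Under balance and separation assumptions, and a mild condition on the oracle, they approximately recover the fair binary classifiers by exhaustive querying. Each of these gives a coarse metric, with distances $0$ and $1$.

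Similarity, however, usually comes in degrees. Suppose that the expert's notion of fairness is exactly individual fairness for some graded metric $d$, and that we may submit randomized classifiers. \emph{How much of $d$ do the verdicts determine?}

A perfect expert determines all of it, since $d(x,y)$ is the largest gap between $x$ and $y$ in an accepted classifier. This formula is useless for a weak oracle, which may overlook any single gap. To learn that $x$ and $y$ are far apart, we must find a fair classifier that separates them together with many other pairs. Such a classifier need not exist.

We determine the resulting loss. Say that an estimate $\hat d$ has \emph{stretch} $K$ on a pair if $\hat d\le d\le K\hat d$ there. The first inequality makes $\hat d$ safe to enforce, and the second limits how restrictive it is. If the oracle may overlook violations on a $\delta$ fraction of the pairs of $n$ individuals, then the best stretch attainable on, say, $99\%$ of the pairs is as follows.
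\begin{center}
\begin{tabular}{cc}
\toprule
tolerance of the oracle & optimal stretch\\
\midrule
$\delta\ll n^{-1}$ & $1$\\
$n^{-1}\ll\delta\ll n^{-1/3}$ & $3$\\
$n^{-1/3}\ll\delta\ll n^{-1/5}$ & $5$\\
$\vdots$ & $\vdots$\\
$\delta$ a small constant & $\Theta(\log n)$\\
\bottomrule
\end{tabular}
\end{center}
Each $\ll$ hides a constant factor, the same in every row. We also study oracles whose errors are confined to few individuals, and obtain a guarantee for \emph{all} pairs outside a small set of individuals.

\paragraph*{Interpretability}
One message of~\cite{DIRS} is that a person who can recognize unfairness implicitly possesses a metric. Our results measure how precisely. The verdicts of a reviewer who reliably notices violations affecting a small constant fraction of pairs always determine the metric within a logarithmic factor, and sometimes no better. Greater vigilance helps only in steps: reducing the tolerance from $n^{-0.34}$ to $n^{-0.99}$ leaves the worst-case stretch at $3$.

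\begin{remark}
Remark~1.1 of~\cite{DIRS} suggests reaching graded metrics through a separate binary oracle for each distance threshold. A binary classifier respects the relation $d(x,y)\le r$ exactly when it respects its transitive closure. That route is therefore suited to ultrametrics, for which all these relations are transitive. We use a single oracle and allow any metric.
\end{remark}

\paragraph*{Related Work}
The oracle model, the transportation cost and the extraction problem come from~\cite{DIRS}. Our graded form of the cost is the metric-fairness loss of Rothblum and Yona~\cite{RY}, with no additive allowance. Ilvento~\cite{Ilv} learns underestimates of a metric from queries about distances. In the online models of~\cite{GJKR,BJW}, an auditor points to violated pairs. Both kinds of feedback identify particular pairs, which a weak oracle never does.

Comparing metric spaces through their Lipschitz functions, up to sets of small measure, is the idea behind Gromov's observable distance~\cite{Gromov}. Our lower bounds are quantitative forms of the classical concentration of Lipschitz functions on expanders~\cite{AM}.

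The closest earlier result to our upper bound is Matou\v{s}ek's embedding into $\ell_\infty$~\cite{Mat}, which builds on Bourgain's~\cite{Bou}. From them we take the use of distances to sets of geometrically decreasing size. For fixed odd $k$, Matou\v{s}ek's random Lipschitz function preserves a $1/k$ share of any given distance with probability $\Omega(n^{-2/(k+1)})$. It follows that two metrics with a common oracle agree within a factor $k$ on most pairs when $\delta\ll n^{-2/(k+1)}$, and returning a rescaled consistent metric gives stretch $k^2$. We improve the exponent to $1/k$ and the stretch to $k$, both of which are optimal. The second improvement uses a theorem on elections due to Jiang, Munagala and Wang~\cite{JMW}, with the constant of Charikar et al.~\cite{CLRVW}.

Exempting an $\eps$ fraction of pairs is the notion of slack of Kleinberg, Slivkins and Wexler~\cite{KSW}. A different staircase, at even integers, governs deterministic estimation of the average distance from distance queries~\cite{BGS,EMN}.

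\paragraph*{Organization}
Section~\ref{sec:def} sets up the model and Section~\ref{sec:main} states the results. Section~\ref{sec:alg} gives the algorithm and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:disc} examines the modeling choices.

\section{Definitions}\label{sec:def}

The universe $\X$ has $n\ge2$ individuals. A \emph{pair} is an unordered pair of distinct individuals. To keep all searches finite we fix an integer precision $L\ge1$ and measure probabilities and distances in units of $1/L$.

A \emph{classifier} is a map $c:\X\to\{0,\dots,L\}$, which accepts $x$ with probability $c(x)/L$. A \emph{metric} is a pseudometric $d$ on $\X$ with values in $\{0,\dots,L\}$. A function $f:\X\to\mathbb R$ is \emph{$d$-Lipschitz} if $|f(x)-f(y)|\le d(x,y)$ for all $x,y$. The \emph{fair} classifiers are the $d$-Lipschitz ones, and they form the set $\T_d$. Any integer-valued $d$-Lipschitz function becomes a member of $\T_d$ after subtracting its minimum.

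\paragraph*{Weak Oracles}
The oracles of~\cite{DIRS} also receive a context. Under the boundedness assumption of that paper, one can list the classifiers accepted in some context. We therefore identify an oracle with its set $\V$ of accepted classifiers.

The \emph{transportation cost} $\cost{d}{c}$ is the fraction of pairs with $|c(x)-c(y)|>d(x,y)$. If $L=1$ and $d$ is the coarse metric of a binary classifier $t$, this is the cost $\cost{t}{c}$ of~\cite{DIRS}.

\begin{definition}[Weak oracles]
Let $\V$ be a set of classifiers containing $\T_d$.
\begin{enumerate}
\item $\V$ is a \emph{$\delta$-weak oracle for $d$} if $\cost{d}{c}\le\delta$ for all $c\in\V$.
\item $\V$ is an \emph{$s$-Hamming oracle for $d$} if each $c\in\V$ differs from some member of $\T_d$ on at most $s$ individuals.
\end{enumerate}
\end{definition}

At most $s(n-1)$ pairs meet a given set of $s$ individuals, so an $s$-Hamming oracle is $(2s/n)$-weak.

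\paragraph*{Extraction}
An extraction procedure knows $n$, $L$ and the tolerance of the oracle. As in~\cite{DIRS}, it may make any number of queries.

\begin{definition}[Stretch and slack]
A real-valued pseudometric $\hat d$ has \emph{stretch $K\ge1$ with slack $\eps$} for $d$ if $\hat d\le d\le K\hat d$ on all but an $\eps$ fraction of pairs. Let $K_\eps(n,\delta)$ be the infimum of those $K$ such that, for every $L$, some procedure achieves this for every metric $d$ and every $\delta$-weak oracle for $d$.
\end{definition}

\section{Main Contributions}\label{sec:main}

\paragraph*{Extraction under the transportation cost}
Our main result consists of the following two matching statements.

\begin{theorem}\label{thm:upper}
Let $k\ge1$ be odd and $\delta>0$. Given any $\delta$-weak oracle for any metric $d$, Committee Extraction (Algorithm~\ref{alg}) returns a pseudometric that has stretch $k$ with slack $60\,(\delta n^{1/k})^{1/12}$ for $d$.
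\end{theorem}

\begin{theorem}\label{thm:lower}
Let $k\ge1$ be odd, $L\ge k+2$ and $n^{1/k}\ge4000$. There are metrics $d_0,d_1$ and a set $\V$ such that
\begin{enumerate}
\item $d_0=1$ and $d_1\ge k+2$ on more than $2/5$ of all pairs;
\item for both metrics, $\V$ is a $\delta$-weak oracle with $\delta=4000\,n^{-1/k}$, and an $s$-Hamming oracle with $s=2000\,n^{1-1/k}(\ln n)/k$.
\end{enumerate}
Hence no estimate has stretch less than $k+2$ with slack $1/5$ for both metrics.
\end{theorem}

The constants do not depend on $k$, so the two theorems can be combined even when $k$ grows with $n$. Write $\odd(x)$ for the least odd integer that is at least $x$.

\begin{corollary}\label{cor:stair}
Let $0<\eps\le1/5$, $\kappa=(\eps/60)^{12}$ and $0<\delta<\kappa$. Then
\[
\odd\Big(\frac{\ln n}{\ln(4000/\delta)}\Big)\le K_\eps(n,\delta)\le\odd\Big(\frac{\ln n}{\ln(\kappa/\delta)}\Big).
\]
\end{corollary}

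\begin{proof}
If $k$ is the right-hand side, then $\delta n^{1/k}\le\kappa$ and Theorem~\ref{thm:upper} applies. If the left-hand side is $k+2\ge3$, then $n^{1/k}>4000/\delta$ and Theorem~\ref{thm:lower} applies.
\end{proof}

For example, fix $b>0$ such that $1/b$ is not an odd integer. Then $K_\eps(n,n^{-b})=\odd(1/b)$ exactly, for all large $n$. The two theorems give the same optimal stretch for $n^{1-b}$-Hamming oracles.

\paragraph*{Separating many pairs at once}
The upper bound rests on a statement about arbitrary finite metric spaces.

\begin{theorem}\label{thm:sep}
Let $d$ be a real-valued pseudometric on $\X$ and let $k\ge1$ be odd. Let $H$ be a graph on $\X$ with at least $\lambda n^2>0$ edges, whose edge weights $h\ge0$ satisfy
\[
d(x,y)>k\,h(x,y)\qquad\text{for all }xy\in H.
\]
Then some $d$-Lipschitz function $f$ has $|f(x)-f(y)|>h(x,y)$ on at least $10^{-5}\lambda^6n^{2-1/k}$ edges of $H$. If $d$ and $h$ are integer-valued, $f$ can be taken integer-valued.
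\end{theorem}

As a by-product, $O_\eps(n^{1/k})$ coordinates suffice for a non-expansive map into $\ell_\infty$ that contracts all but an $\eps$ fraction of distances by a factor at most $k$, and this order is optimal (Corollary~\ref{cor:embed}). Matou\v{s}ek's bound for all pairs has exponent $2/(k+1)$.

\paragraph*{Guarantees for all but a few individuals}
Exceptional pairs may touch every individual. With a Hamming oracle they can be confined to a set of individuals whose size does not depend on $n$. Say that $d$ and $d'$ \emph{agree within $K$ outside $E$} if $d\le Kd'$ and $d'\le Kd$ on all pairs in $\X\setminus E$.

\begin{theorem}\label{thm:ramsey}
Consider two metrics that have a common $s$-Hamming oracle, where $s\ge2$.
\begin{enumerate}
\item They agree within $3$ outside some set $E$ with $|E|\le4s(2s+1)$ and $|E|=O(Ls^2/\log s)$.
\item If $L\ge3$ and $s\ge8$, agreement within any $K<3$ can require $|E|\ge\lfloor n/2\rfloor$.
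\item If $L\ge5$, $s$ is large and $n\ge s^2$, agreement within any $K<5$ can require $|E|=\Omega(s^2/\log s)$.
\end{enumerate}
\end{theorem}

Thus, for fixed $L\ge5$ and $3\le K<5$, the worst-case number of exceptions is $\Theta(s^2/\log s)$, the order of $R(3,s)$~\cite{AKS,Kim}. Any metric consistent with the oracle, divided by $3$, has stretch $9$ outside $O(s^2)$ individuals. We do not know whether this one-sided constant $9$ is optimal.

\paragraph*{Conclusion}
A weak oracle reveals a graded metric with no balance or separation assumptions. It does so at a multiplicative loss that cannot be seen when all distances are $0$ or $1$, and that no amount of querying removes. Corollary~\ref{cor:stair} identifies this loss at every small tolerance, up to a constant factor in the location of each jump.

\section{Extraction Algorithm}\label{sec:alg}

\paragraph*{Informal Description of Committee Extraction}
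The algorithm lists the metrics consistent with the verdicts. By Theorem~\ref{thm:sep}, any two agree within a factor $k$ on most pairs. A single consistent metric may still be $k$ times too large on some pairs and $k$ times too small on others. The pointwise maximum of all consistent metrics is never too small, but their exceptional sets may together cover every pair. We therefore take the maximum over a small committee, elected by the pairs, each of which votes for large distances.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{An oracle, its tolerance $\delta$, and an odd integer $k$.}
\Output{A pseudometric $\hat d$ on $\X$.}
Query every classifier to obtain $\V$\;
Let $\D$ be the set of metrics for which $\V$ is a $\delta$-weak oracle\;
Set $m=\lceil(\delta n^{1/k})^{-1/12}\rceil$\;
Find $d_1,\dots,d_m\in\D$ such that every $d'\in\D$ exceeds $\max_i d_i$ on at most a $10/m$ fraction of pairs\;
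Return $\hat d=\frac1k\max_i d_i$.
\caption{Committee Extraction}\label{alg}
\end{algorithm}

\begin{fact}[{\cite[Theorem 2]{CLRVW}, improving \cite{JMW}}]\label{fact:committee}
Suppose finitely many voters each rank a finite set of candidates. For every $m\ge1$ there is a committee of at most $m$ candidates such that, for each candidate, less than a $10/m$ fraction of the voters prefer that candidate to all members of the committee.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, given Theorem~\ref{thm:sep}]
Put $\theta=(\delta n^{1/k})^{1/12}$. We may assume $\theta\le1$.

Let $d',d''\in\D$, and suppose that $d'>kd''$ on an $\eta>0$ fraction of pairs. These pairs form a graph with at least $\eta n^2/4$ edges. Apply Theorem~\ref{thm:sep} to $d'$ with $h=d''$. A translate of the resulting function lies in $\T_{d'}\subseteq\V$, so it violates $d''$ on at most $\delta n^2/2$ pairs. Hence $10^{-5}(\eta/4)^6n^{-1/k}\le\delta/2$, which gives
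\begin{equation}\label{eq:compare}
\eta\le25\,\theta^2 .
\end{equation}

Let each pair $xy$ rank the members $d'\in\D$ in decreasing order of $d'(x,y)$, breaking ties arbitrarily. By Fact~\ref{fact:committee}, the metrics $d_1,\dots,d_m$ sought by the algorithm exist (repetitions are allowed). A maximum of pseudometrics is a pseudometric, so $\hat d$ is one.

The true metric $d$ belongs to $\D$. Thus $d\le k\hat d$ fails on at most a $10/m$ fraction of pairs. By~\eqref{eq:compare}, applied to each $d_i$ and $d$, the inequality $\hat d\le d$ fails on at most a $25m\theta^2$ fraction. Since $1/\theta\le m\le2/\theta$, the total is at most $60\theta$.
\end{proof}

\paragraph*{Intuition for Theorem~\ref{thm:sep}}
Suppose $h=1$ and that no Lipschitz function has a gap greater than $1$ on more than $\beta n^2$ edges. Apply this to the distance from a set $A$. Roughly, once about $\beta n$ vertices lie within distance $j$ of $A$, a constant fraction lie within distance $j+1$. We can then discard all but about a $\beta$ fraction of $A$ and repeat. After $k-1$ rounds, about $\beta^{k-1}n$ balls of radius $k-1$ cover a constant fraction of the vertices.

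Now fix a typical vertex $o$. A ball of radius $k-1$ around a neighbor $z$ of $o$ contains only about $\beta n$ neighbors of $o$, because $d(z,\cdot)$ separates each of them from $o$. Since $k-1$ is even, the process can be made to start and finish among the neighbors of $o$. This forces $\beta^kn\gtrsim1$. For general weights we must also keep each step short relative to the weight of $zo$. Step~2 below does this at a cost independent of $k$ and of the range of the weights.

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
A \emph{test function} has the form $v\mapsto\min_{z\in A}(d(z,v)-\rho_z)$, where $A\subseteq\X$ is nonempty and each $\rho_z$ is zero or a value of $h$. Test functions are $d$-Lipschitz, and they are integer-valued if $d$ and $h$ are. Say that $f$ \emph{breaks} the edge $xy\in H$ if $|f(x)-f(y)|>h(x,y)$. Let $\beta n^2$ be the largest number of edges broken by a test function. We must show that $\beta\ge10^{-5}\lambda^6n^{-1/k}$.

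Note that $\lambda\le1/2$. The function $f_z=d(z,\cdot)$ breaks every edge at $z$, so $\beta\ge2\lambda/n$. This settles $k=1$. Assume $k\ge3$, and set
\[
\gamma=\lambda^3/100,\qquad p=4\beta/\gamma^2 .
\]
It suffices to prove $2p\ge n^{-1/k}$, since then $\beta\ge\gamma^2n^{-1/k}/8\ge10^{-5}\lambda^6n^{-1/k}$. We may therefore assume $2p<1$.

\medskip\noindent\emph{Step 1: a neighborhood in which balls are small.}
Let $w(z,o)$ be the number of edges at $o$ broken by $f_z$. For each $z$ we have $\sum_o w(z,o)\le2\beta n^2$, so at most $\lambda n/2$ vertices $o$ have $w(z,o)>4\beta n/\lambda$.

For each $z$, list its neighbors $o$ in nondecreasing order of $h(z,o)$, in positions $1,2,\dots$. Discard those in positions less than $\lambda n$, and those with $w(z,o)>4\beta n/\lambda$. At least $2\lambda n^2-\frac32\lambda n^2$ ordered pairs $(z,o)$ survive. Fix a vertex $o$ for which the set $U$ of surviving $z$ has $|U|\ge\lambda n/2$. For $z\in U$ put
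\[
R(z)=h(z,o),\qquad N(z)=\{y: zy\in H,\ h(z,y)\le R(z)\}.
\]
Then $|N(z)|\ge\lambda n$. Moreover, for every $z\in U$,
\begin{equation}\label{eq:ball}
\big|\{x\in U: R(x)\le R(z),\ d(z,x)\le(k-1)R(z)\}\big|\le4\beta n/\lambda .
\end{equation}
Indeed, each such $x$ satisfies $f_z(o)-f_z(x)>kR(z)-(k-1)R(z)\ge h(x,o)$, so the edge $xo$ is counted by $w(z,o)$.

\medskip\noindent\emph{Step 2: a common scale.}
We find a number $r\ge0$ and sets $Z,P\subseteq U$ and $Q\subseteq\X$, not necessarily disjoint, such that:
\begin{enumerate}
\item[(a)] $R(x)\le r\le R(z)$ for all $x\in P$ and $z\in Z$;
\item[(b)] $|Z|\ge\gamma n$, and $|N(z)\cap Q|\ge\gamma n$ for all $z\in Z$;
\item[(c)] each vertex of $P$ is joined to at least $\gamma n$ vertices of $Q$ by edges of $H$ of weight at most $r$, and the same holds with $P$ and $Q$ exchanged.
\end{enumerate}
List $U$ as $u_1,u_2,\dots$ in nondecreasing order of $R$. Let $B_t$ be the bipartite graph with left side $\{u_1,\dots,u_t\}$ and right side a copy of $\X$, in which $u_i$ is joined to $N(u_i)$. Its \emph{core} is its largest subgraph of minimum degree at least $\gamma n$, possibly empty. Let $P_t$ and $Q_t$ be the left and right sides of the core. The core is obtained by deleting vertices of degree less than $\gamma n$ one at a time, so it omits at most $2\gamma n^2$ edges of $B_t$. Also $Q_t\subseteq Q_{t+1}$.

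The nondecreasing function $t\mapsto\lfloor2|Q_t|/(\lambda n)\rfloor$ takes at most $3/\lambda$ values. It is therefore constant on an interval $[t_0,t_1]$ containing at least $\lambda|U|/3\ge\lambda^2n/6$ indices. In particular $|Q_{t_1}\setminus Q_{t_0}|<\lambda n/2$. Define
\[
r=R(u_{t_0}),\quad P=P_{t_0},\quad Q=Q_{t_0},\quad
Z=\{u_i: t_0\le i\le t_1,\ |N(u_i)\cap Q|\ge\lambda n/4\}.
\]
Properties (a) and (c) and the second half of (b) hold by construction. If $t_0\le i\le t_1$ and $u_i\notin Z$, then $N(u_i)$ has more than $\lambda n/4$ elements outside $Q_{t_1}$. The corresponding edges are omitted from the core of $B_{t_1}$, so there are at most $8\gamma n/\lambda\le\lambda^2n/12$ such indices. Hence $|Z|\ge\lambda^2n/12\ge\gamma n$.

\medskip\noindent\emph{Step 3: spreading and thinning.}
We use the following observation.
\begin{quote}
$(*)$ If $g$ is a test function and $|S|\ge p\gamma n/2$, then some $v\in S$ has at most $\gamma n/2$ neighbors $y$ with $g(y)>g(v)+h(v,y)$.
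\end{quote}
This follows by averaging, since there are at most $\beta n^2=(p\gamma n/2)(\gamma n/2)$ such ordered pairs $(v,y)$ in all.

For nonempty $A\subseteq Z$ let $g_A(v)=\min_{z\in A}(d(z,v)-R(z))$. Put $A_0=Z$. For $j=1,\dots,k-1$ we construct $A_j\subseteq A_{j-1}$ and a set $S_j$, contained in $Q$ for odd $j$ and in $P$ for even $j$, such that
\begin{equation}\label{eq:ind}
|A_j|=\lceil p|A_{j-1}|\rceil,\qquad |S_j|\ge\gamma n/2,\qquad g_{A_j}\le(j-1)r\ \text{ on }S_j .
\end{equation}

Let $A_1$ be any subset of $Z$ of the required size. By (b), we may apply $(*)$ to $g_{A_1}$ and $S=A_1$. The resulting $v$ has $g_{A_1}(v)\le-R(v)$. Hence at least $\gamma n/2$ vertices $y\in N(v)\cap Q$ satisfy $g_{A_1}(y)\le-R(v)+h(v,y)\le0$. They form $S_1$.

Given $A_j$ and $S_j$, assign each $v\in S_j$ to a point of $A_j$ attaining the minimum in $g_{A_j}(v)$. Let $A_{j+1}$ consist of the $\lceil p|A_j|\rceil$ points receiving the most vertices, and let $S$ be the set of vertices they receive. Then $|S|\ge p|S_j|\ge p\gamma n/2$, and $g_{A_{j+1}}\le(j-1)r$ on $S$. Apply $(*)$ to $g_{A_{j+1}}$ and $S$. By (c), the resulting $v$ has at least $\gamma n/2$ neighbors $y$ with $g_{A_{j+1}}(y)\le jr$, lying in $P$ if $j$ is odd and in $Q$ if $j$ is even. They form $S_{j+1}$.

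Since $\lceil x\rceil\le\max\{1,2x\}$ for $x>0$, and $2p<1$, induction gives
\begin{equation}\label{eq:size}
|A_{k-1}|\le\max\{1,(2p)^{k-1}n\}.
\end{equation}

\medskip\noindent\emph{Step 4: counting.}
Because $k-1$ is even, $S_{k-1}\subseteq P\subseteq U$. By~\eqref{eq:ind} and (a), every $x\in S_{k-1}$ has some $z\in A_{k-1}$ with
\[
R(x)\le R(z)\qquad\text{and}\qquad d(z,x)\le R(z)+(k-2)r\le(k-1)R(z).
\]
By~\eqref{eq:ball}, each $z$ serves at most $4\beta n/\lambda$ vertices $x$. Therefore
\[
|A_{k-1}|\ge\frac{\gamma\lambda}{8\beta}=\frac{\lambda}{2p\gamma}\ge\frac1{2p}>1 .
\]
With~\eqref{eq:size} this yields $(2p)^kn\ge1$, as required.
\end{proof}

\paragraph*{Hamming Oracles}
Here the relevant graph is a matching, and the argument is shorter. The logarithmic saving comes from the following result.

\begin{fact}[Alon \cite{Alon}]\label{fact:alon}
A graph with $m$ vertices and average degree $t\ge1$, in which every neighborhood induces a bipartite graph, has an independent set of size $\Omega(m(\log t)/t)$.
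\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:ramsey}(1)]
Call the metrics $d$ and $d'$. Take a maximal matching $x_1y_1,\dots,x_my_m$ among the pairs with $d>3d'$, and put $h_i=d'(x_i,y_i)$. An integer-valued $d$-Lipschitz function $f$ agrees with a $d'$-Lipschitz function outside $s$ individuals. So $|f(x_i)-f(y_i)|>h_i$ for at most $s$ indices $i$.

For $i\ne j$, draw an arc $i\to j$ if $d(y_i,x_j)\le h_i$. In that case $f=d(x_j,\cdot)$ has $f(y_i)\le h_i$ and $f(x_i)>2h_i$. Hence every in-degree is at most $s$, and each induced subgraph of the underlying undirected graph has average degree at most $2s$. If $I$ is a nonempty independent set, then $f=\min_{j\in I}d(x_j,\cdot)$ has $f(x_i)=0$ and $f(y_i)>h_i$ for all $i\in I$. Hence $|I|\le s$. Tur\'an's theorem now gives $m\le s(2s+1)$.

Next restrict to the indices with one fixed value $h_i=h$. The arcs $l\to i$, $l\to j$ and $i\to j$ cannot all be present, since the path $x_i,y_l,x_j,y_i$ would give $d(x_i,y_i)\le3h$. So all in-neighborhoods and out-neighborhoods are independent, and all neighborhoods are bipartite. By Fact~\ref{fact:alon}, or by Tur\'an's theorem if the average degree is below $3$, there are $O(s^2/\log s)$ such indices. There are at most $L$ values of $h$, so $m=O(Ls^2/\log s)$.

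Let $E$ consist of the endpoints of this matching and of the analogous matching for $d'>3d$. By maximality, the metrics agree within $3$ outside $E$.
\end{proof}

\section{Limits of Extraction}\label{sec:lower}

All our examples have the same form. Split $\X$ into sides $A$ and $B$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $d_0$ equal $1$ on pairs that cross the split and $2$ on the other pairs. For a bipartite graph $G$ with these sides and shortest-path distance $d_G$, let
\[
d_1=\min\{d_G,L\},\qquad \V=\T_{d_1}.
\]
For $L\ge2$ we have $d_0\le d_1$, so $\V\supseteq\T_{d_0}$. The oracle $\V$ makes no errors for $d_1$, and we need only bound its errors for $d_0$. Every $c\in\V$ changes by at most $1$ along each edge of $G$.

\begin{lemma}\label{lem:trim}
Let $a\ge1$ be an integer. If $G$ has an edge between every $a$-subset of $A$ and every $a$-subset of $B$, then $\V$ is a $4a$-Hamming oracle for $d_0$.
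\end{lemma}

\begin{proof}
Let $c\in\V$. If $|A|\le2a$, then $c$ differs from a constant on at most $n-1\le4a$ individuals. Otherwise, remove from each side the $a$ lowest and the $a$ highest individuals in an ordering by $c$. The remaining set $Y$ meets both sides.

Let $x\in Y\cap A$ and $y\in Y\cap B$. An edge joins the lowest $a$ of $A$ to the highest $a$ of $B$, so $c(y)-c(x)\le1$. Symmetrically $c(x)-c(y)\le1$. It follows that values on the same side of $Y$ differ by at most $2$, so $c$ is $d_0$-Lipschitz on $Y$. The classifier $\min\{L,\min_{y\in Y}(c(y)+d_0(y,\cdot))\}$ belongs to $\T_{d_0}$ and agrees with $c$ on $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $D=n^{1/k}/100\ge40$ and $a=\lceil4n(\ln D)/D\rceil$. Include each crossing pair in $G$ independently with probability $D/n$. With positive probability the following all hold.
\begin{enumerate}
\item[(i)] At least $9/10$ of the crossing pairs have $d_G>k$.
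\item[(ii)] If no edge joins $A'\subseteq A$ to $B'\subseteq B$, then $|A'||B'|\le n^2/D$.
\item[(iii)] An edge joins every $a$-subset of $A$ to every $a$-subset of $B$.
\end{enumerate}
Indeed, the expected number of paths of length at most $k$ between two given vertices is at most $\sum_{j=1}^kD^j/n\le2D^k/n\le1/50$. By Markov's inequality, (i) fails with probability at most $1/5$. By union bounds, (ii) fails with probability at most $2^ne^{-n}$, and (iii) with probability at most $(en/a)^{2a}e^{-Da^2/n}\le D^{2a}D^{-4a}$. Fix such a graph.

At least half of all pairs cross the split, and a path between opposite sides has odd length. So (i) gives $d_0=1$ and $d_1\ge k+2$ on at least $9/20$ of all pairs. The Hamming claim follows from (iii) and Lemma~\ref{lem:trim}, since $4a\le20n(\ln D)/D\le2000\,n^{1-1/k}(\ln n)/k$.

To bound the transportation cost, fix $c\in\V$ and let $t$ be an integer median of $c$ on $B$. No edge joins $\{x\in A:c(x)\le t-2\}$ to $\{y\in B:c(y)\ge t\}$, and the latter set is at least half of $B$. The same holds in the opposite direction. By (ii), the set $A^*=\{x\in A:|c(x)-t|\ge2\}$ satisfies $|A^*||B|\le4n^2/D$. We now count the pairs on which $c$ violates $d_0$.
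\begin{itemize}
\item At most $4n^2/D$ crossing pairs meet $A^*$.
\item For each $i\in\{t-1,t,t+1\}$, no edge joins $\{x\in A:c(x)=i\}$ to $\{y\in B:|c(y)-i|\ge2\}$. By (ii), at most $3n^2/D$ other crossing pairs are violated.
\item A violated pair inside $A$ has a gap of at least $3$, so it meets $A^*$. There are at most $|A^*||A|\le4n^2/D$ of these.
\item Exchanging the sides and using $|B|\le2|A|$, at most $8n^2/D$ pairs inside $B$ are violated.
\end{itemize}
The total is at most $19n^2/D\le(40/D)\binom n2$, so $\cost{d_0}{c}\le4000\,n^{-1/k}$.

Finally, if $K<k+2$, no value $\hat d(x,y)$ satisfies both $\hat d(x,y)\le1$ and $k+2\le K\hat d(x,y)$. Thus every estimate fails on at least $9/40$ of the pairs for one of the two metrics.
\end{proof}

For Theorem~\ref{thm:ramsey} we need a strengthening of Kim's Ramsey graphs~\cite{Kim}. It follows by applying the pseudorandom triangle-free subgraph theorem of Guo and Warnke to the complete graph.

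\begin{fact}[\cite{GW}]\label{fact:gw}
There is a constant $C$ such that, for all large $m$, some triangle-free graph on $m$ vertices has an edge between every two disjoint sets of $\lceil C\sqrt{m\log m}\,\rceil$ vertices.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:ramsey}(2) and (3)]
For (2), let $G$ be the complete bipartite graph minus a matching of size $\lfloor n/2\rfloor$. Lemma~\ref{lem:trim} applies with $a=2$. Each pair of the matching has $d_0=1$ and $d_1\ge3$, so it must meet $E$.

For (3), take the graph $F$ of Fact~\ref{fact:gw}. Let $A=\{x_1,\dots,x_m\}$ and $B=\{y_1,\dots,y_m\}$, and join $x_i$ to $y_j$ in $G$ whenever $ij\in F$. Put $a=2\lceil C\sqrt{m\log m}\,\rceil$. Any two $a$-sets of indices contain disjoint subsets of size $a/2$, so Lemma~\ref{lem:trim} applies. We can choose $m=\Omega(s^2/\log s)$ with $4a\le s$ and $2m\le n$.

A path from $x_i$ to $y_i$ gives a closed walk of odd length in $F$, and this length is at least $5$. So each of the $m$ disjoint pairs $x_iy_i$ has $d_0=1$ and $d_1\ge5$, and must meet $E$. Place the remaining $n-2m$ individuals at distance $L$ from everyone else in both metrics. They impose no constraints on classifiers, so the Hamming bound is unchanged.
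\end{proof}

We can now prove the embedding statement announced in Section~\ref{sec:main}.

\begin{corollary}\label{cor:embed}
Let $k$ be odd and $0<\eps\le1/5$. Every $n$-point metric space has a non-expansive map into $\ell_\infty^m$, with $m=O(\eps^{-6}n^{1/k})$, that contracts all but an $\eps$ fraction of distances by a factor at most $k$. For some spaces $m=\Omega(n^{1/k})$ is necessary, even for the factor $k+1$.
\end{corollary}

\begin{proof}
Fix $k'>k$ and add coordinates one at a time. Let $H$ consist of the pairs still contracted by more than $k'$, and let $h=d/k'$. While $H$ contains more than an $\eps$ fraction of pairs, Theorem~\ref{thm:sep} gives a coordinate that removes $\Omega(\eps^6n^{2-1/k})$ of them. This bounds $m$ independently of $k'$. Translate the maps to vanish at a fixed point and take a convergent subsequence as $k'\downarrow k$.

For the lower bound we may assume $n^{1/k}\ge4000$. Use $d_1$ from Theorem~\ref{thm:lower}. At least $1/5$ of all pairs have $d_0=1$ and must receive a gap of at least $(k+2)/(k+1)>1$ from some coordinate. We claim that a real $d_1$-Lipschitz function $f$ has a gap greater than $1$ on only $O(n^2/D)$ crossing pairs, for a suitable choice of $G$. The bound $m=\Omega(D)=\Omega(n^{1/k})$ then follows.

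To prove the claim, round $f$ as follows. Order $A$ by $f$ and cut it into consecutive blocks at the ranks $\lfloor|A|(1-2^{-j})\rfloor$, $j\ge1$. Let $A_j$ be the set of the $\lceil|A|2^{-j}\rceil$ highest vertices, and let $B_j$ consist of the $y\in B$ with $f(y)<\min_{A_j}f-1$. No edge joins $A_j$ to $B_j$, and the $B_j$ increase with $j$. Let $J$ be the first index with $|A_J|=1$ and put $W=\bigcup_{j=0}^J(A_j\times B_j)$, a set of non-edges.

If $y$ satisfies $f(y)<f(x)-1$ for exactly $q\ge1$ vertices $x\in A$, then $y\in B_j$ for the first $j$ with $|A_j|\le q$, and $|A_j|\ge q/2$. So $W$ contains at least half of the crossing pairs with $f(x)-f(y)>1$.

It remains to count the possible sets $W$. The chain $(A_j)$ can be chosen in at most $\prod_j2^{|A_j|}\le2^{2n}$ ways. Given the chain, $W$ is specified by choosing for each $y\in B$ a set $W_y\in\{A_0,\dots,A_J,\emptyset\}$. Replace $W_y$ by $\emptyset$ whenever $|W_y|<n/D$, which loses at most $n^2/D$ pairs. The remaining sizes grow geometrically from at least $n/D$, so the sum of $e^{-D|W_y|/(2n)}$ over the remaining choices of $W_y$ is at most an absolute constant $C_0$. A fixed $W$ with $|W|\ge C_1n^2/D$ contains no edge with probability at most $e^{-D|W|/n}\le e^{-C_1n/2}\prod_ye^{-D|W_y|/(2n)}$. Hence some such $W$ contains no edge with probability at most $2^{2n}C_0^ne^{-C_1n/2}$, which is below $1/10$ for a large constant $C_1$.

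So we may require of $G$, along with (i)--(iii), that no such $W$ exists. Applying this to $f$ and to $-f$ proves the claim.
\end{proof}

\section{Discussion on Assumptions}\label{sec:disc}

Some exceptional pairs are unavoidable. Let $d$ put all pairs at distance $L$, and let $d'$ differ only by putting one pair at distance $0$. The oracle that accepts everything is $1$-Hamming for both.

The transportation cost has a second natural graded form: require each accepted $c$ to have some $t\in\T_d$ such that $|c(x)-c(y)|>|t(x)-t(y)|$ on at most a $\delta$ fraction of pairs. An oracle of this kind is $\delta$-weak, and every $(\delta n/2)$-Hamming oracle is of this kind. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give the same staircase for it, with each jump located up to a logarithmic factor.

An oracle might also ignore violations of size at most $\sigma$, for an integer $\sigma\ge0$, as in~\cite{RY}. Define $\D$ accordingly and take $h=d''+\sigma$ in the proof of Theorem~\ref{thm:upper}. The output then satisfies $\hat d-\sigma\le d\le k\hat d$, with the same slack.

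Finally, our procedure makes exponentially many queries, and in this generality it must. Let $L=1$, let $d$ be the coarse metric of a uniformly random binary classifier, and let $\V=\T_d$. A given nonconstant query is then accepted with probability $2^{1-n}$. It remains open which additional properties of an expert allow the optimal stretch to be reached efficiently.

\end{document}
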